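# Stability of Kalman Filters With Linearly Constrained Gains: An Exact Criterion for Complex Gains, and Undecidability for Real Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a time-invariant linear discrete state-space (LDSS) model with white noises of positive definite covariances. We ask whether the gain of the Kalman recursion can be chosen, at each time, in a prescribed affine set so that the mean squared error stays bounded. For complex gains and arbitrary linear constraints, we give a necessary and sufficient condition and a closed form for the best decay rate of the error dynamics. The only obstructions are irreducible blocks in which the product of the nonzero eigenvalues cannot be changed. The same results hold for real gains if the directions of the affine set are spanned by rank-one matrices, which covers every sparsity pattern. For real gains under arbitrary linear constraints, the question is undecidable.

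## 1 Introduction

Let a state $x_k\in\mathbb F^n$ and a measurement $y_k\in\mathbb F^N$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, obey the LDSS model

$$x_k=Fx_{k-1}+w_{k-1},\qquad y_k=Hx_k+v_k,\qquad k\ge1. \tag{1}$$

The Kalman filter (KF) [1] estimates $x_k$ by the predictor/corrector recursion

$$\hat x_{k|k}=F\hat x_{k-1|k-1}+K_k\,(y_k-HF\hat x_{k-1|k-1}). \tag{2}$$

In many applications the gain $K_k$ must lie in an affine set $\mathcal K$. Chaumette and Vincent [2] impose $K_k\Delta=T$ to protect the filter against modelling errors, and obtain the optimal linearly constrained KF (LCKF) in recursive form; see also [3]. Two-sided constraints $DK_kE=T$ restrict the states which are corrected [4]. In distributed filtering, prescribed entries of $K_k$ must vanish [5].

Constraints increase the mean squared error (MSE), as [2] points out, and they can make it unbounded. The first question about a set of constraints is therefore whether any gain sequence in $\mathcal K$ keeps the MSE bounded. For $K\Delta=T$ this is a detectability question. For other constraints we are not aware of a general answer.

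With a constant gain, the question contains static output feedback stabilization, which is NP-hard [6], [7], [8]. With a time-varying gain, it contains the discrete-time version of Brockett's problem [9], studied by Leonov [10]. For one input and one output, Aeyels and Willems [11] assign poles by periodic gains under nondegeneracy conditions, and Artstein and Weiss [12] characterize the systems which can be driven to zero. For decentralized structures, the obstructions are known when the compensator may have its own dynamics [13], [14], which (2) does not allow. In algebraic terms, one needs the lower spectral radius of an affine set of matrices. For finite sets, this quantity cannot be computed in general [15].

This paper settles the question for the model (1) with white noises of positive definite covariances.

- **Complex gains, the setting of [2], with arbitrary linear constraints.** The best decay rate is the largest of finitely many explicit numbers, one for each *rigid* block of the error dynamics. A bounded MSE is achievable if and only if (iff) these numbers are below one (Theorems 1 and 2). No invertibility or genericity is assumed. If the error transition matrix is invertible for some gain, then period $n^2$ suffices (Theorem 3).
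- **Real gains, with directions of $\mathcal K$ spanned by rank-one matrices.** Theorems 1 and 2 still hold. This case includes the constraints of [2], [4], [5] quoted above. Under the same invertibility condition, the criterion becomes a graph test (Proposition 2).
- **Real gains with arbitrary linear constraints.** No algorithm decides whether a bounded MSE is achievable (Theorem 4).

One device in the proof is borrowed. Inserting a suitable matrix between two long products brings their growth rates together, as in Bochi and Viana [16] and Bochi and Morris [17]. There, the inserted matrix comes from perturbing the given set. Here no perturbation is allowed, and the main step (Lemma 3) finds it among the admissible products.

Section 2 fixes the notations and Section 3 gives the background. Section 4 derives the criterion and its consequences. Section 5 proves undecidability, and Section 6 gives an example.

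## 2 Notations and signal model

The superscript $H$ denotes the conjugate transpose and $\rho(X)$ the spectral radius. The eigenvalues $\lambda_1(X),\lambda_2(X),\dots$ are listed with multiplicity, by decreasing modulus.

The noises are zero-mean and white, with covariances $C_w\succ0$ and $C_v\succ0$. They are uncorrelated with each other and with $x_0$, which has finite second moments. The initial estimate and the gains are deterministic. The constraint set is

$$\mathcal K=\Big\{K(t)=K^0+\sum_{j=1}^q t_jV_j:\ t\in\mathbb F^q\Big\}.$$

We distinguish two cases:

- **(C)** $\mathbb F=\mathbb C$;
- **(R1)** $\mathbb F=\mathbb R$ and the $V_j$ can be chosen of rank one.

Zero patterns satisfy (R1). So do the real constraints $DKE=T$, whose directions form a zero pattern in suitable bases.

### 2.1 Equivalent error model

With $K_k=K(t^k)$, the error $e_k=\hat x_{k|k}-x_k$ satisfies

$$e_k=A(t^k)e_{k-1}-(I-K_kH)w_{k-1}+K_kv_k,\qquad A(t)=(I-K(t)H)F. \tag{3}$$

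More generally, a *family* is a square matrix $A(t)$ whose entries are polynomials in $t\in\mathbb F^q$. A *product of length $m$* is a matrix $A(t^m)\cdots A(t^1)$, always considered together with its parameters. These products form the set $\mathcal A^m$, with $\mathcal A^0=\{I\}$. The *lower spectral radius* is

$$\rho_*=\inf\{\rho(X)^{1/m}:\ m\ge1,\ X\in\mathcal A^m\}.$$

A family is *irreducible* if no nonzero proper subspace is invariant under all $A(t)$. A constant change of basis makes any family block triangular, with irreducible diagonal blocks $A^{(i)}(t)$. We write $X^{(i)}$ for the corresponding block of a product $X$.

A family is *admissible* if $\mathbb F=\mathbb C$, or if $\mathbb F=\mathbb R$ and each of its minors has degree at most one in each $t_j$. Since $\det(M+\tau bc)$ is affine in $\tau$ for a column $b$ and a row $c$, the family (3) is admissible in cases (C) and (R1). By the Cauchy–Binet formula, the diagonal blocks of an admissible family are admissible.

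## 3 Background on constrained filters

### 3.1 MSE and lower spectral radius

Let $P_{k|k}=E[e_ke_k^H]$. From (3),

$$P_{k|k}=A(t^k)P_{k-1|k-1}A(t^k)^H+Q(K_k),$$

where $Q(K)=(I-KH)C_w(I-KH)^H+KC_vK^H$.

For a row vector $a$, the Cauchy–Schwarz inequality applied to $a=a(I-KH)+aKH$ gives

$$\|a\|^2\le(1+\|H\|^2)\big(\|a(I-KH)\|^2+\|aK\|^2\big).$$

Hence $Q(K)\succeq\kappa I$ for some $\kappa>0$ independent of $K$. A product of length $m$ has norm at least $\rho_*^m$, so unrolling the recursion yields

$$\operatorname{tr}P_{k|k}\ge\kappa\big(1+\rho_*^2+\dots+\rho_*^{2(k-1)}\big).$$

Conversely, repeating the gains of a product with $\rho(X)<1$ makes (3) exponentially stable. This proves the following.

**Proposition 1.** *For any $\mathcal K$, if $\rho_*<1$, some periodic gain sequence in $\mathcal K$ has bounded MSE. If $\rho_*\ge1$, every gain sequence in $\mathcal K$ has $\operatorname{tr}P_{k|k}\ge\kappa k$.*

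### 3.2 Exterior powers

The matrix $\wedge^pX$ of $p\times p$ minors of $X$ satisfies $\wedge^p(XY)=(\wedge^pX)(\wedge^pY)$. Its eigenvalues are the products of $p$ eigenvalues of $X$. We put $\sigma_p(X)=\operatorname{tr}\wedge^pX$.

Suppose that $|\lambda_p(X)|>|\lambda_{p+1}(X)|$. Then $\mu=\lambda_1\cdots\lambda_p$ is a simple dominant eigenvalue of $\wedge^pX$, and

$$\wedge^pX^j=\mu^j\xi\phi+E^j\quad(j\ge1),\qquad\phi\xi=1,\qquad\rho(E)=|\mu\lambda_{p+1}/\lambda_p|. \tag{4}$$

Here $\phi$ is a row vector, and $\xi$ is the exterior product of a basis of the invariant subspace associated with $\lambda_1,\dots,\lambda_p$. All terms in (4) are defined over $\mathbb F$.

We also use Chevalley's theorem [18]: in characteristic zero, the tensor product of two completely reducible finite-dimensional representations of any group is completely reducible. In particular, if a group acts irreducibly on $\mathbb F^r$, then $\wedge^p\mathbb F^r$ is a direct sum of irreducible invariant subspaces.

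## 4 Stability of linearly constrained KFs for LDSS models

In Subsections 4.1 and 4.2, $A(t)$ is an irreducible admissible family of size $d$.

### 4.1 Rigid blocks

**Lemma 1.** *Let $\psi$ be a linear functional. On $\mathcal A^m$, the function $X\mapsto\psi(\wedge^pX)$ is constant or has a zero.*

*Proof.* It is a polynomial in the parameters of $X$, which settles the complex case. In the real case it has degree at most one in each scalar parameter. If it is not constant, it equals $\tau f_1+f_0$ for some parameter $\tau$, where $f_0,f_1$ do not involve $\tau$ and $f_1\not\equiv0$. Fix the other parameters so that $f_1\ne0$, and solve for $\tau$. ∎

Let $r_m$ be the largest rank in $\mathcal A^m$. It is attained outside a proper algebraic subset of the parameters, and it is nonincreasing in $m$. Apply Frobenius' inequality

$$\operatorname{rank}XY+\operatorname{rank}YZ\le\operatorname{rank}Y+\operatorname{rank}XYZ \tag{5}$$

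to generic $X,Z\in\mathcal A^1$ and $Y\in\mathcal A^m$. It gives $r_m-r_{m+1}\ge r_{m+1}-r_{m+2}$. As $r_0=d$, we obtain

$$r_m=r:=r_d\qquad\text{for all }m\ge d. \tag{6}$$

**Definition.** The family is *rigid* if $r\ge1$ and $\sigma_r$ is a nonzero constant on $\mathcal A^{d+1}$. We then put $\delta=\sigma_r(A(0))$.

If some $A(t)$ is invertible, then $r=d$, and rigidity simply means that $\det A(t)$ is a constant, equal to $\delta$.

**Lemma 2.** *The family is rigid iff $r\ge1$ and every product has rank at least $r$. In that case, every product of length $m\ge1$ has exactly $r$ nonzero eigenvalues, and their product is $\delta^m\neq0$.*

*Proof.* If the family is rigid, all products of length $d+1$ have rank at least $r$, and so do all shorter ones. By (6), those of lengths $d$ and $d+1$ have rank exactly $r$. Induction with (5) extends this to all greater lengths.

Conversely, suppose that all products have rank at least $r\ge1$, and let $X\in\mathcal A^m$, $m\ge1$. By (6), all high powers of $X$ have rank $r$. Thus $X$ has exactly $r$ nonzero eigenvalues, with product $\sigma_r(X)\ne0$. By Lemma 1, $\sigma_r$ is constant on $\mathcal A^m$. Its value is $\sigma_r(A(0)^m)=\delta^m$. ∎

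### 4.2 Cancellation of a dominant mode

**Lemma 3.** *Let $1\le p<r$, and let $X$ be a product with $|\lambda_p(X)|>|\lambda_{p+1}(X)|$. With $\xi,\phi$ as in (4), some product $Y$ satisfies $\phi(\wedge^pY)\xi=0$.*

*Proof.* Suppose not. By Lemma 1, the number $f(Y)=\phi(\wedge^pY)\xi$ is nonzero and depends only on the length of $Y$.

*Step 1: reduction to invertible matrices.* Choose $Z_1,Z_2\in\mathcal A^d$ such that:

- $Z=Z_1Z_2$ has rank $r$;
- for every $l\ge0$, $Z_2YZ_1$ has rank $r$ for some $Y\in\mathcal A^l$.

By (6), each of these countably many conditions fails only within a proper algebraic subset of the parameters. Such a choice therefore exists.

Factor $Z=LR$, with $L$ of size $d\times r$ and $R$ of size $r\times d$. Then $\operatorname{im}L=\operatorname{im}Z_1$ and $\ker R=\ker Z_2$. Hence $RYL$ is invertible iff $Z_2YZ_1$ has rank $r$.

The set $\mathcal S=\{RYL:\ Y\text{ a product}\}$ is a semigroup, because

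$$(RYL)(RY'L)=R(YZY')L. \tag{7}$$

Its invertible elements are dense in it, since $\det RYL$ is a nonzero polynomial for each length. It is irreducible: for $x\ne0$ the vectors $YLx$ span $\mathbb F^d$, so the vectors $RYLx$ span $\mathbb F^r$.

By density, $\mathcal S$ and the group generated by its invertible elements have the same invariant subspaces, both in $\mathbb F^r$ and in $\wedge^p\mathbb F^r$. Chevalley's theorem then splits $\wedge^p\mathbb F^r$ into subspaces which are invariant and irreducible under $\wedge^p\mathcal S$.

*Step 2: selection of one summand.* Put $\xi'=(\wedge^pR)\xi$ and $\phi'=\phi(\wedge^pL)$. Both are nonzero, since $\phi'\xi'=f(Z)$. By (4),

$$\xi'\phi'=\lim_{j\to\infty}\mu^{-j}\wedge^p(RX^jL), \tag{8}$$

so the rank-one operator $\xi'\phi'$ preserves every summand. It is nonzero on some summand $\mathcal M$. Thus $\xi'\in\mathcal M$, and $\phi'$ is not zero on $\mathcal M$.

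Let $\pi(S)$ be the restriction of $\wedge^pS$ to $\mathcal M$. By irreducibility, the vectors $\pi(S)\xi'$, $S\in\mathcal S$, span $\mathcal M$. Likewise, the functionals $\phi'\pi(S)$ span its dual.

*Step 3: commutativity.* The number $\phi'\pi(RYL)\xi'=f(ZYZ)$ depends only on the length of $Y$. By (7), the same is true of $\phi'\pi(S_1)\pi(RYL)\pi(S_2)\xi'$ for fixed $S_1,S_2\in\mathcal S$. By Step 2, the operator $\pi(RYL)$ itself depends only on the length of $Y$.

Now $YZY'$ and $Y'ZY$ have the same length, so (7) shows that the operators $\pi(S)$ commute. By (8) they commute with $\xi'\phi'$ on $\mathcal M$, and so they preserve the line spanned by $\xi'$.

But $\xi'$ is the exterior product of a basis of a $p$-dimensional subspace of $\mathbb F^r$. That subspace is invariant under every invertible element of $\mathcal S$, and hence under $\mathcal S$. As $0<p<r$, this contradicts the irreducibility of $\mathcal S$. ∎

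**Lemma 4.** *If the family is not rigid, some product is zero.*

*Proof.* This is clear if $r=0$. Otherwise, let $X$ be a product of least rank $p$. By Lemma 2, $p<r$.

Suppose that $p\ge1$. All powers of $X$ have rank $p$, so $X$ has exactly $p$ nonzero eigenvalues. The rank-one matrix $\wedge^pX$ therefore equals $\mu\xi\phi$. With $Y$ from Lemma 3, we get $\wedge^p(XYX)=0$. Thus $XYX$ has rank less than $p$, a contradiction. ∎

### 4.3 The general case

The lemmas treat one block and one spectral gap at a time. It remains to control all of them with a single gain sequence.

**Theorem 1.** *Let a family be block triangular with irreducible admissible diagonal blocks. Let $\mathcal R$ index the rigid blocks, with constants $r_i$ and $\delta_i$. If $\mathcal R$ is empty, some product is zero. Otherwise,*

$$\boxed{\ \rho_*=\max_{i\in\mathcal R}|\delta_i|^{1/r_i}.\ } \tag{9}$$

*Proof.* By Lemma 4, each nonrigid block vanishes in some product. Multiplying these products gives a product $X_0$ in which all nonrigid diagonal blocks vanish. If $\mathcal R$ is empty, $X_0$ is nilpotent and we are done.

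Assume that $\mathcal R$ is not empty, and put $\rho_i=|\delta_i|^{1/r_i}$. Lemma 2 gives $\rho(X)\ge\rho_i^m$ for $X\in\mathcal A^m$. So $\rho_*\ge\max_i\rho_i$.

For the reverse inequality, let $X\in\mathcal A^m$, $m\ge1$. For $i\in\mathcal R$ and $1\le p<r_i$, define

$$s_{i,p}(X)=\frac1m\log\rho\big(\wedge^pX^{(i)}\big),\qquad\gamma_{i,p}(X)=\frac1m\log\frac{|\lambda_p(X^{(i)})|}{|\lambda_{p+1}(X^{(i)})|}.$$

These numbers are finite, and $s_{i,p}\ge p\log\rho_i$, by Lemma 2. Hence $\Psi=\sum_{i,p}s_{i,p}$ has a finite infimum $\Psi_*$ over all products of positive length.

Suppose that $\gamma_{i,p}(X)>0$ for some pair $(i,p)$. Apply Lemma 3 to block $i$ to obtain a product $Y$, and set $X_j=X^jYX^j$. Submultiplicativity of the norm and Gelfand's formula give, for every pair $(i',p')$,

$$\limsup_{j\to\infty}s_{i',p'}(X_j)\le s_{i',p'}(X).$$

For the pair $(i,p)$, the leading term cancels. With $W=\wedge^pY^{(i)}$ and $\phi W\xi=0$, equation (4) gives

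$$\wedge^pX_j^{(i)}=\mu^j\big(\xi\phi WE^j+E^jW\xi\phi\big)+E^jWE^j .$$

The norm of this matrix is at most $(|\mu|\rho(E)+o(1))^j$, while the length of $X_j$ is $2jm+O(1)$. Therefore

$$\limsup_{j\to\infty}s_{i,p}(X_j)\le s_{i,p}(X)-\tfrac12\gamma_{i,p}(X).$$

Summing over all pairs, we find that every product $X$ of positive length satisfies

$$\gamma_{i,p}(X)\le2\big(\Psi(X)-\Psi_*\big)\qquad\text{for all }(i,p).$$

Along a minimizing sequence for $\Psi$, all the gaps $\gamma_{i,p}$ thus tend to zero. By Lemma 2, the mean of $\frac1m\log|\lambda_l(X^{(i)})|$ over $l\le r_i$ is always $\log\rho_i$. So, for each $\varepsilon>0$, there is $X\in\mathcal A^m$ with

$$\rho(X^{(i)})^{1/m}\le\rho_i+\varepsilon\qquad\text{for all }i\in\mathcal R.$$

Finally, the nonrigid diagonal blocks of $X^jX_0$ vanish. Letting $j\to\infty$ and using Gelfand's formula gives $\rho_*\le\max_i\rho_i+\varepsilon$. ∎

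**Theorem 2.** *In case (C) or (R1), the following hold for the filter (2) and the blocks of the family (3).*

1. *Some gain sequence in $\mathcal K$ has bounded MSE iff $|\delta_i|<1$ for every rigid block. The sequence can then be chosen periodic. Otherwise, the MSE of every sequence grows at least linearly.*
2. *Some gain sequence in $\mathcal K$ removes the effect of every initial error in finite time iff no block is rigid. Repeating it gives a filter with finite impulse response.*
3. *Take finitely many models $(F_l,H_l)$ of equal dimensions, each filtered with its own matrices in (2). If each has a gain sequence in $\mathcal K$ with bounded MSE, then one periodic sequence in $\mathcal K$ does so for all of them.*

*Proof.* Item 1 combines Theorem 1 with Proposition 1. Item 2 follows from Theorem 1 and Lemma 2. For item 3, apply Theorem 1 to the direct sum of the families. Its diagonal blocks are those of the summands, so they are admissible. ∎

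For rational data, the criterion is decidable. Triangularizability, irreducibility, rigidity and $|\delta_i|<1$ are all first-order conditions over the reals, so Tarski's decision procedure applies.

### 4.4 Particular constraints

**Rank-one directions.** In this case $A(t)=A_0+\sum_jt_jb_jc_j$, with columns $b_j$ and rows $c_j$. Assume that some $A(t)$ is invertible, and shift the parameters so that $A_0$ is invertible.

Put $G_{ij}(z)=c_i(zI-A_0)^{-1}b_j$. As in decentralized control [21], draw an arc $j\to i$ when $G_{ij}\not\equiv0$. Let $J$ range over the strongly connected components which contain a cycle, loops included.

Let $(A_J,B_J,C_J)$ be a minimal realization of $G_J=(G_{ij})_{i,j\in J}$, of order $d_J$. Define

$$\chi_0(z)=\frac{\det(zI-A_0)}{\prod_J\det(zI-A_J)}.$$

**Proposition 2.** *Under these assumptions, $\chi_0$ is a polynomial. The number $\rho_*$ is the largest of the following, or zero if there are none:*

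- *the moduli of the roots of $\chi_0$;*
- *the numbers $|\det A_J|^{1/d_J}$, for those $J$ such that the graph of the nonzero entries of $G_J(0)$ has no cycle.*

*Proof.* Let $A_J(t)=A_J+B_J\operatorname{diag}(t_j)_{j\in J}C_J$. This family is nonconstant, because $J$ contains a cycle. It is also irreducible. Indeed, observability shows that some row $j$ of $C_J$ is nonzero on a given nonzero invariant subspace. That subspace then contains column $j$ of $B_J$. Following the arcs, it contains all the columns, and by controllability it is the whole space.

Consider a monomial in $A_0$ and the $b_jc_j$ with at least one factor $b_jc_j$. Its trace is a product of Markov parameters $c_iA_0^lb_j$ along a closed walk. This trace vanishes unless the walk stays in one $J$, and it then equals the corresponding trace for $A_J(t)$. Hence the two families

$$A(t)\oplus\bigoplus_JA_J\qquad\text{and}\qquad A_0\oplus\bigoplus_JA_J(t)$$

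have the same traces on all monomials.

In characteristic zero, finite-dimensional modules with equal traces have the same composition factors [19, (7.19)]. So the blocks of $A(t)$ are the $A_J(t)$, together with constant blocks whose characteristic polynomials multiply to $\chi_0$. A constant block contributes to (9) the common modulus of its eigenvalues.

Lastly,

$$\det A_J(t)=\det A_J\,\det\big(I-\operatorname{diag}(t_j)G_J(0)\big).$$

This is constant iff all principal minors of $G_J(0)$ vanish. An acyclic graph makes them all vanish, and a shortest cycle gives a nonzero one. Theorem 1 concludes. ∎

The roots of $\chi_0$ correspond to the quotient fixed modes of [14]. The second list is the additional cost of the format (2), which has no states besides the estimate.

For a zero pattern with $F$ invertible and $K^0=0$, the number $G_{jj}(0)$ is an entry of $H$. A component is thus never rigid if one of its free gains lets a sensor correct a state variable which that sensor measures directly.

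**The constraints $K\Delta=T$.** Here $A(t)=A_0-ZMHF$, where $Z$ is free and the rows of $M$ span the left null space of $\Delta$. The unobservable modes of $(A_0,MHF)$ are fixed, and a constant $Z$ moves all the others to zero. The criterion reduces to the detectability of this pair. Since the LCKF of [2] is optimal, its MSE is bounded exactly in that case.

**Output feedback.** Let $A(t)=A+BZC$ with $Z$ free, as happens for the constraints $K=BZ$. The Kalman decomposition gives constant blocks, which carry the uncontrollable or unobservable modes. It also gives a minimal triple $(\tilde A,\tilde B,\tilde C)$ with transfer function $G$. If $G\not\equiv0$, this triple defines an irreducible block, by the argument above.

If $\tilde A$ is singular, the Hautus test provides $Z$ such that $\tilde BZ\tilde C$ maps $\ker\tilde A$ onto a complement of $\operatorname{im}\tilde A$. A small multiple of $Z$ makes the block invertible, so it is not rigid. If $\tilde A$ is invertible, the determinant is $\det\tilde A\,\det(I-ZG(0))$, and the block is rigid iff $G(0)=0$.

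So, for $G\not\equiv0$, a periodic $Z$ can stabilize the system iff the triple $(A,B,C)$ is stabilizable and detectable, and either $G$ does not vanish at $0$ or $|\det\tilde A|<1$. This holds for any number of inputs and outputs.

### 4.5 Length of the period

The proof of Theorem 1 does not bound the period. For complex families with an invertible member, a different argument does.

**Theorem 3.** *Let $A(t)$ be a complex family of size $n$ with $\det A(t)\not\equiv0$. Then $\inf_{X\in\mathcal A^m}\rho(X)^{1/m}=\rho_*$ for every $m\ge n^2$.*

*Proof.* Spectra depend only on the diagonal blocks. We may therefore take the family block diagonal, with irreducible blocks of sizes $d_i$. Let $\mathcal B$ be the set of its invertible members, and fix $B\in\mathcal B$.

Let $\mathcal G_m$ be the Zariski closure of $B^{-m}\mathcal B^m$ in $GL_n(\mathbb C)$. These irreducible varieties increase with $m$, and $\mathcal G_{m+1}$ is the closure of $B^{-1}\mathcal G_m\mathcal B$. By a dimension count, they all equal one variety $\mathcal G$ for $m\ge n^2$.

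The inclusion $B^{-1}\mathcal GB\subset\mathcal G$ is an equality, by dimension. Then $B^{-m}\mathcal G\mathcal B^m\subset\mathcal G$ gives $\mathcal G\mathcal G\subset\mathcal G$. Thus $\mathcal G$ is a group normalized by $B$, and $\mathcal B\subset B\mathcal G$. For $m\ge n^2$, the constructible set $\mathcal B^m$ is Zariski dense in $B^m\mathcal G$. It is therefore also dense there in the usual topology.

Let $\Gamma$ be the Zariski closure of the group generated by $\mathcal B$. It acts completely reducibly, and $\Gamma/\mathcal G$ is abelian. By Mostow's theorem [20], $\Gamma$ is closed under adjoints for some Hermitian inner product. Its unitary elements then form a compact, Zariski dense subgroup. Moreover, each $C\in\Gamma$ equals $Ue^S$, with $U\in\Gamma$ unitary and $S$ Hermitian in the Lie algebra of $\Gamma$.

Let $\bar S$ be the Haar average of the conjugates of $S$ under that compact subgroup. Since $\Gamma/\mathcal G$ is abelian, $Ue^{\bar S}\in C\mathcal G$. The matrix $\bar S$ commutes with $\Gamma$, so it is scalar on each block by Schur's lemma. Taking traces, its value on block $i$ is $d_i^{-1}\log|\det C^{(i)}|$.

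Consequently, for any $C_1,\dots,C_m\in\mathcal B$, the coset $B^m\mathcal G$ contains a matrix of spectral radius

$$\max_i\prod_{l=1}^m|\det C_l^{(i)}|^{1/d_i}.$$

A rigid block contributes $|\delta_i|^{m/d_i}$. There are at most $n\le m$ other blocks. For each of them, let the parameter of one $C_l$ tend to a zero of its determinant. Their contributions then tend to zero. Density, continuity of the spectral radius and Theorem 1 complete the proof. ∎

## 5 Real gains under arbitrary constraints

Theorem 1 fails for general real constraints. The family $\left(\begin{smallmatrix}2&t\\-t&2\end{smallmatrix}\right)$ is irreducible over $\mathbb R$ and has a nonconstant determinant, yet $\rho_*=2$. In fact, no effective criterion can replace it.

**Theorem 4.** *Let $F=H=C_w=C_v=I$. No algorithm decides, from a real affine set $\mathcal K$ given by rational data, whether some gain sequence in $\mathcal K$ has bounded MSE.*

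We use three published results.

- No algorithm decides whether an integer polynomial $D$ in $h$ variables, with $h$ part of the input, has a zero in $\mathbb N^h$ [22].
- Every rational polynomial is the determinant of a matrix, computable from it, whose entries are variables or rational constants [23].
- Every real matrix of determinant one is a product $T_4T_3T_2T_1$ of triangular matrices with unit diagonals, alternately lower and upper [24].

### 5.1 A polynomial transition cost

Given $D$, compute a polynomial $\ell\ge1$ with nonnegative integer coefficients such that

$$|D(a)-D(a')|\le\ell(m)\|a-a'\|_\infty\qquad\text{on }[-1,m+1]^h,\quad m\ge0.$$

Put $\Lambda(\tau)=4(2\tau+1)\ell(\tau)+\tau+1$.

Let $\theta=(s,\tau,\nu,a)\in\mathbb R^{3+h}$. Its entries serve as a switch, a clock, a precision and a candidate solution. For a step from $\theta$ to $\theta'$, define

$$
\begin{aligned}
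Q_1&=(\tau'-\tau-2)^2+(\nu'-\nu)^2+\nu^2\sum_j(a'_j-a_j)^2(a'_j-a_j-1)^2,\\
Q_2&=(\tau'-1)^2+\nu'^2\|a'\|^2+(\nu-\Lambda(\tau))^2+4D(a)^2,\\
g(\theta,\theta')&=\varphi(s)+8(1-s)^2Q_1+8s^2Q_2,
\end{aligned}
$$

where $\varphi(s)=1+\frac19s^2(2s-1)(s-2)$. One has $\varphi\ge\frac12$ everywhere and $\varphi\ge1$ for $s\le\frac12$. Also $\varphi(0)=1$ and $\varphi(1)=\frac89$.

**Lemma 5.** *If $D$ has no zero in $\mathbb N^h$, the product of the costs $g$ along any finite path is at least $\frac12$. If $D$ has such a zero, there is a closed path, of length coprime to $6$, along which this product is $\frac89$.*

*Proof.* Consider the steps with $g<2$. Call such a step a *count* if $s\le\frac12$; it satisfies $Q_1<1$. Call it a *reset* if $s>\frac12$; it satisfies $Q_2<1$. Every step with $g<1$ is a reset.

Suppose that two resets are separated only by $m\ge0$ counts, which visit $\theta^0,\dots,\theta^m$. Then $\tau^0>0$, and each count increases the clock by more than one, so $\tau^m>m$. The second reset gives $\nu^m>\Lambda(m)-1$. Each count changes $\nu$ by less than one, so

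$$\nu^k>\bar\nu:=4(2m+1)\ell(m)\qquad(0\le k\le m).$$

Hence $\|a^0\|_\infty<1/\bar\nu$, and each increment of each coordinate of $a$ is within $2/\bar\nu$ of $0$ or $1$. Thus $a^m$ is within $1/(4\ell(m))$ of an integer point $a^*\in[0,m]^h$. The second reset also gives $|D(a^m)|<\frac12$. So $|D(a^*)|<\frac34$, that is, $D(a^*)=0$.

If $D$ has no zero, any two steps with $g<1$ are therefore separated by a step with $g\ge2$. Since $g\ge\frac12$ always, the first claim follows.

If $D(a^*)=0$, choose $m\ge\|a^*\|_\infty$ with $m+1$ coprime to $6$. For $0\le k\le m$, set

$$\tau^k=1+2k,\qquad\nu^k=\Lambda(1+2m),\qquad a^k_j=\min(k,a^*_j).$$

Take $s^k=0$ for $k<m$ and $s^m=1$. The first $m$ steps cost $1$, and the return from $\theta^m$ to $\theta^0$ costs $\frac89$. ∎

### 5.2 Proof of Theorem 4

Write $g(\theta,\theta')=\det\big(M_1(\theta)+M_2(\theta')\big)$, where $M_1$ and $M_2$ are affine, of size $r\times r$, with rational coefficients. On vectors $(u_1,\dots,u_7)\in(\mathbb R^r)^7$, consider the linear maps

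$$
\begin{gathered}
u_2^+=u_1,\qquad u_7^+=M_1(\theta)u_1,\qquad u_3^+=M_2(\theta)u_2+u_7,\\
u_4^+=T_1u_3,\qquad u_5^+=T_2u_4,\qquad u_6^+=T_3u_5,\qquad u_1^+=T_4u_6.
\end{gathered}
$$

Here $\theta$ is free, and the $T_i$ are free unit triangular matrices of the types listed above. These maps form a rational affine set $\mathcal A$. With $\mathcal K=I-\mathcal A$, it is the family (3).

For any sequence of parameters, we have $u_1(k+6)=N_ku_1(k)$, where

$$N_k=T_4^{(k+5)}T_3^{(k+4)}T_2^{(k+3)}T_1^{(k+2)}\big(M_1(\theta^k)+M_2(\theta^{k+1})\big)$$

and the superscripts are time indices. In particular, $\det N_k=g_k:=g(\theta^k,\theta^{k+1})$.

Suppose that $D$ has no zero. If $\rho_*<1$, some periodic sequence is exponentially stable. For $l=0,\dots,5$, the matrices $N_{l+6(j-1)}\cdots N_{l+6}N_l$ are blocks of its transition matrices, so they tend to zero as $j\to\infty$. But the product of their six determinants is $\prod_{k<6j}g_k\ge\frac12$. Hence $\rho_*\ge1$.

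Suppose that $D$ has a zero, and repeat the closed path of Lemma 5, of length $m+1$. Each triangular factor occurs in only one $N_k$. We can therefore choose these factors periodically so that $N_k=g_k^{1/r}I$ for all $k$. Since $m+1$ is coprime to $6$,

$$u_1\big(k+6(m+1)\big)=(8/9)^{1/r}u_1(k).$$

After five steps, the other components are bounded linear functions of the five preceding values of $u_1$. All solutions thus tend to zero, and $\rho_*<1$.

By Proposition 1, a bounded MSE is achievable iff $D$ has a zero in $\mathbb N^h$. ∎

## 6 An illustrative example

Let the first of three states be measured, and let only the third be corrected:

$$F=\begin{pmatrix}0&1&0\\0&0&1\\\beta&0&\alpha\end{pmatrix},\qquad H=\begin{pmatrix}1&0&0\end{pmatrix},\qquad K(t)=\begin{pmatrix}0\\0\\-t\end{pmatrix},$$

with real $\alpha$ and $\beta\ne0$. The pair $(F,H)$ is observable. The characteristic polynomial of $A(t)$ is $z^3-\alpha z^2-tz-\beta$, so no eigenvalue is fixed.

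Here $G(z)=z/(z^3-\alpha z^2-\beta)$ vanishes at $0$, and Proposition 2 gives $\rho_*=|\beta|^{1/3}$. A bounded MSE is therefore achievable iff $|\beta|<1$, whatever the value of $\alpha$.

Take $|\beta|<1$ and $|\alpha|\ge3$. No constant gain is stabilizing, since $\operatorname{tr}A(t)=\alpha$. On the other hand, the characteristic polynomial of $A(t'')A(t')$ is

$$z^3-(t'+t''+\alpha^2)z^2+(t't''-2\alpha\beta)z-\beta^2 .$$

Let $t'$ and $t''$ be the two roots of $t^2+\alpha^2t+2\alpha\beta$, which are real. The polynomial becomes $z^3-\beta^2$. Alternating these two gains attains the rate $|\beta|^{1/3}$ exactly.

## 7 Conclusion

For time-invariant LDSS models with positive definite white noises, the existence of a gain-constrained filter with bounded MSE is governed by the rigid blocks of the error dynamics. This holds for all linear constraints on complex gains, and for real constraints with rank-one directions. For general real constraints, the question is undecidable.

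These results concern boundedness and decay rates. They do not give the minimum MSE, nor do they bound the size of the gains. The bound on the period is proved only for complex families with an invertible member.
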